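# Nominal C-Unification with Few Commutative Symbols: A Tight Bound under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order C-unification problem of size $n$ with $c$ occurrences of binary commutative symbols can be decided in time $2^c n^{O(1)}$. We show that the nominal problem is much harder. Unless the Strong Exponential Time Hypothesis (SETH) fails, it cannot be decided in time $2^{(1/2-\varepsilon)c^2}n^{O(1)}$ for any $\varepsilon>0$. We give a matching algorithm, which runs in time $2^{c^2/2+O(c\log c)}n^{O(1)}$. Without any hypothesis, the optimal coefficient of $c^2$ is exactly half the optimal exponent of circuit satisfiability. The hard problems use fixpoint equations to select a complete flag of subspaces of $\mathbb F_2^c$.

## 1 Introduction

Nominal unification [16] solves equations between terms with binders, up to renaming of bound atoms, and is decidable in polynomial time [8,13]. Ayala-Rincón, de Carvalho-Segundo, Fernández and Nantes-Sobrinho [2] extended it with commutative operators. Their procedure reduces a problem to finitely many systems of *fixpoint equations* $\pi.X\approx_? X$, and only its rule for commutative symbols branches. They obtain NP-hardness from the first-order reduction, which uses neither permutations nor binders.

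That reduction does not tell us whether the nominal features make the search harder. A natural way to ask this is to count the occurrences $c$ of commutative symbols in a problem of size $n$. In the first-order case each occurrence is worth at most one bit of nondeterminism, since its arguments are either exchanged or left in place. One might hope to refine the procedure of [2] until it has the same cost, $2^c n^{O(1)}$. In this paper we determine how far any such refinement can go.

**Contributions:** We show that $c$ occurrences are worth about $c^2/2$ bits in the nominal setting. As in [2], commutative symbols are applied to pairs.

- Solvability has certificates of $c^2/2+O(c\log c)$ bits, which can be checked in time $2^cn^{O(1)}$. It is therefore decidable in time $2^{c^2/2+O(c\log c)}n^{O(1)}$ (Theorem 1).
- Satisfiability of a Boolean circuit $C$ with $c(c-1)/2$ inputs is expressed by a problem of size $O(c2^c+|C|)$ with $c$ occurrences of one commutative symbol (Theorem 2).
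- Satisfiability of a circuit with $k$ inputs is also expressed by a problem of *linear* size with fewer than $8\sqrt k$ occurrences (Theorem 3).
- The coefficient $1/2$ can be lowered if and only if circuit satisfiability can be decided exponentially faster than by exhaustive search (Theorem 4). In particular, $1/2$ is optimal under SETH.

It follows that problems with $c\le\log_2 n$, which are polynomial in the first-order case, are complete for polynomial time with $O(\log^2 n)$ nondeterministic bits.

**Related work:** The closest work is [2]. Its hardness proof gives a lower bound of $2^{\Omega(c)}$ under the Exponential Time Hypothesis, and no first-order construction can give more. We know of no earlier bound for the nominal problem of the form $f(c)n^{O(1)}$, and of no stronger lower bound in $c$.

Solutions of fixpoint equations are generated by pseudo-cycles in [2,3]. Our Lemma 3 is a version, for several permutations, of their observation that one commutative operator can at most halve the length of a pseudo-cycle. Later algorithms [4,7] take fixpoint constraints as primitive and return finite complete sets of solutions.

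Schmidt-Schauß, Kutsia, Levy, Villaret and Kutz [15] prove that nominal unification with recursive let is NP-complete, and report that this result transfers to nominal C-unification. From their work we take the use of flattened equations, and the use of permutation group membership to discard redundant equations. Akutsu, Tamura and Takasu [1] study first-order C-unification with a different parameter, the number of variables.

The simulation of Boolean gates by products of permutations follows Barrington [5], and its use in programs with sharing follows Beaudry, McKenzie, Péladeau and Thérien [6]. We need a variant in which the input permutations may be applied only to certain atoms.

**Organisation:** Section 2 fixes notation. Section 3 gives the decision algorithm. Section 4 constructs the hard problems and derives the lower bounds. Section 5 concludes.

## 2 Background

Nominal terms over atoms $a,b,\dots$ and variables $X,Y,\dots$ are given by

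$$s,t ::= \langle\rangle \mid a \mid [a]t \mid \langle s,t\rangle \mid f\,t \mid s*t \mid \pi.X .$$

Here $f$ ranges over free function symbols, $*$ over commutative symbols, and $\pi$ over finite permutations of atoms, written as lists of swappings. Tuples abbreviate nested pairs, and $X$ abbreviates the *suspension* $\mathrm{id}.X$.

The set of atoms moved by $\pi$ is $dom(\pi)$. In $\pi\circ\rho$, the permutation $\rho$ is applied first. The action $\pi\cdot t$ renames all atoms of $t$, with $\pi\cdot(\rho.X)=(\pi\circ\rho).X$. Substitutions satisfy $(\pi.X)\sigma=\pi\cdot X\sigma$.

A term is *ground* if it has no variables. For ground terms, $fa(t)$ is the set of free atoms, $a\#t$ means $a\notin fa(t)$, and $\approx$ denotes $\alpha$-equivalence modulo commutativity. We use the following standard properties [2,16].

**Lemma 1 (Ground equivalence).** *The relation $\approx$ is a congruence and is preserved by permutations. Equivalent terms have the same outermost constructor, size and free atoms. If $\pi$ fixes every atom of $fa(t)$, then $\pi\cdot t\approx t$. Moreover:*

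1. *pairs, applications of a free symbol, and abstractions of the same atom are equivalent iff their corresponding arguments are;*
2. *for $a\ne b$, $[a]s\approx[b]t$ iff $s\approx(a\,b)\cdot t$ and $a\#t$;*
3. *$s_0*s_1\approx t_0*t_1$ iff $s_0\approx t_i$ and $s_1\approx t_{1-i}$ for some $i\in\{0,1\}$.*

**Definition 1 (Problem and solution).** A *problem* is a finite set of equations $s\approx_?t$ and freshness constraints $a\#_?t$. A *solution* is a ground substitution that makes all of them true. The *size* $n$ of a problem counts its symbols and swappings, and $c$ denotes its number of occurrences of commutative symbols.

This is the same notion of solvability as in [2]. An input freshness context is a set of freshness constraints, and a solution with variables becomes a ground solution when all its variables are replaced by $\langle\rangle$.

*Remark 1.* The bound $2^cn^{O(1)}$ for first-order problems is folklore. Normalise ground terms by sorting the arguments of commutative symbols in a fixed total order. A normalised solution is a syntactic unifier of one of the $2^c$ problems obtained by exchanging arguments in the input. Conversely, any such unifier is a solution. Each of these problems is decided in linear time [14].

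### 2.1 Complexity assumptions

The size $|C|$ of a Boolean circuit counts its inputs and its gates, which have fan-in at most two. Let $\delta^*$ be the infimum of the $\delta>0$ such that satisfiability of circuits with $k$ inputs is decidable in deterministic time $2^{\delta k}|C|^{O(1)}$. Exhaustive search gives $\delta^*\le1$.

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $k$ variables is not decidable in time $O(2^{\delta k})$. SETH states that for every $\delta<1$ the same holds for $r$-SAT for some $r$ [11]. Thus ETH implies $\delta^*>0$, and SETH implies $\delta^*=1$. ETH also excludes time $2^{o(m)}$ for 3-SAT with $m$ clauses [12].

The class $\beta_2\mathrm P$ consists of the languages accepted in polynomial time with $O(\log^2 n)$ nondeterministic bits [9].

## 3 A decision algorithm for nominal C-unification

The derivation tree of [2] is not bounded by any function of $c$ times a polynomial in $n$.

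*Example 1.* The problem $\{Z\approx_?X*Y\}\cup\{(a_i\,b_i).Z\approx_?Z \mid 1\le i\le k\}$ has $c=1$. Instantiating $Z$ copies the commutative symbol into $k$ equations. Each of them branches, which gives $2^k$ leaves. Yet replacing $X$ and $Y$ by $\langle\rangle$ solves all $k$ equations at once.

Our algorithm shares subterms, and it examines a fixpoint equation only when this default replacement violates it.

**Definition 2 (State).** A term is *flat* if it is not a suspension and all its arguments are suspensions. A *state* consists of:

- a finite set of variables, some of which have one *definition* $X:=d_X$ with $d_X$ flat;
- a set $E$ of equations between suspensions;
- a set $F$ of freshness constraints on suspensions.

Its solutions are the solutions of $E$, $F$ and all equations $X\approx_?d_X$. The variables of $d_X$ are the *children* of $X$. A commutative definition $X:=\pi.Y*\rho.Z$ is *split* if $Y\ne Z$, and *twin* if $Y=Z$.

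A state whose child relation has a cycle is unsolvable, because equivalent terms have equal size.

Given a problem, name each occurrence of a non-suspension subterm by a new variable. The resulting *initial state* has at most $n$ variables and exactly $c$ commutative definitions, and it is solvable iff the problem is. Neither number will increase. All permutations will belong to the symmetric group on the set $A$ of input atoms, and they are stored as tables.

An equation between flat terms has the following *alternatives*, where the $\alpha$'s and $\beta$'s are suspensions.

| Equation | Alternatives |
|---|---|
| $\langle\rangle\approx_?\langle\rangle$ or $a\approx_?a$ | the empty set |
| $f\alpha\approx_?f\beta$ or $[a]\alpha\approx_?[a]\beta$ | $\{\alpha\approx_?\beta\}$ |
| $[a]\alpha\approx_?[b]\beta$, with $a\neq b$ | $\{\alpha\approx_?(a\,b)\cdot\beta,\ a\#_?\beta\}$ |
| $\langle\alpha_0,\alpha_1\rangle\approx_?\langle\beta_0,\beta_1\rangle$ | $\{\alpha_0\approx_?\beta_0,\ \alpha_1\approx_?\beta_1\}$ |
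| $\alpha_0*\alpha_1\approx_?\beta_0*\beta_1$ | *straight:* $\{\alpha_0\approx_?\beta_0,\ \alpha_1\approx_?\beta_1\}$; *crossed:* $\{\alpha_0\approx_?\beta_1,\ \alpha_1\approx_?\beta_0\}$ |

Other equations between flat terms have no alternative. By Lemma 1, a ground substitution satisfies such an equation iff it satisfies one of its alternatives.

**Definition 3 (Default substitution).** For an acyclic state, $\sigma_0$ is given by $X\sigma_0=\langle\rangle$ if $X$ is undefined, and by $X\sigma_0=d_X\sigma_0$ otherwise.

The terms $X\sigma_0$ may have exponentially many different subterms, so we do not construct them. We use the fact that membership in a permutation group given by generators is decidable in polynomial time [10].

**Lemma 2 (Testing the default substitution).** *In an acyclic state:*

1. *whether $\sigma_0$ satisfies a constraint $a\#_?\pi.X$ is decidable in polynomial time, and if it does not, then no solution of the state does;*
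2. *whether $\sigma_0$ satisfies an equation between suspensions is decidable in time $2^cn^{O(1)}$.*

*Proof.* 1. The sets $fa(X\sigma_0)\subseteq A$ are computed from children to parents. Induction in the same order gives $fa(X\sigma_0)\subseteq fa(X\sigma)$ for every solution $\sigma$.

2\. Regard undefined variables as defined by $\langle\rangle$, and write each equation to be tested as $\tau.X\approx_?Y$. For each pair $(X,Y)$, store the permutations $\tau_0,\dots,\tau_r$ for which an expansion, described next, has succeeded. The equation then holds for every $\tau$ in the *stored coset* $\tau_0H$, where $H$ is generated by the $\tau_0^{-1}\circ\tau_i$. This is because each generator fixes $X\sigma_0$ up to $\approx$. Initially all stored cosets are empty.

A call on $\tau.X\approx_?Y$ succeeds immediately if $\tau$ is in the stored coset. Otherwise the call is *expanded*. It tries the alternatives of $\tau\cdot d_X\approx_?d_Y$, testing freshness by part 1 and equations recursively, and it abandons an alternative at its first failure. This procedure is correct by Lemma 1.

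Each call makes at most four direct subcalls, whose first variables are children of $X$. So the recursion has depth at most $n$, and no branch repeats a first variable.

A successful expansion either makes the stored coset of its pair nonempty or at least doubles it. Hence there are at most $n^2(1+\log_2|A|!)$ successful expansions.

A failing call has at most one failing direct subcall, or two if $d_X$ is commutative. Thus a maximal subtree of failing calls has at most $2^c$ leaves and at most $2^cn$ calls. Its root is either the initial call or a direct subcall of a successful expansion. So there are at most $2^cn^{O(1)}$ expansions in all. Every other call, apart from the initial one, is a direct subcall of an expansion. ∎

The algorithm is nondeterministic and starts from the initial state. It rejects whenever it must choose an alternative and there is none.

1. **Merging.** While $E$ contains an equation between suspensions of different variables, do the following. Write the equation as $X\approx_?\tau.Y$, oriented so that $Y$ is defined if $X$ is. If both are defined, choose an alternative of $d_X\approx_?\tau\cdot d_Y$ and add it to the state. In all cases, delete $X$ and any definition of it, and replace $X$ by $\tau.Y$ everywhere.
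2. **Testing.** Reject if the state is cyclic or $\sigma_0$ violates $F$. Otherwise, accept if $\sigma_0$ satisfies $E$. If it does not, let $e$ be the first equation of $E$ that it violates.
3. **Descent.** Write $e$ as $\pi.X\approx_?\rho.X$, and choose an alternative of $\pi\cdot d_X\approx_?\rho\cdot d_X$.
   - If $d_X$ is split and the alternative is crossed, add it to $E$ and return to Step 1.
   - Otherwise, if the alternative contains a freshness constraint violated by $\sigma_0$, reject.
   - Otherwise, let $e$ be the first equation of the alternative violated by $\sigma_0$, and repeat Step 3.

Step 3 is well defined. The variable $X$ has a definition, since every permutation fixes $\langle\rangle$. As $\sigma_0$ satisfies the definitions and violates $e$, it violates every alternative. Finally, outside the first case, each equation of the chosen alternative has the same child of $X$ on both sides.

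**Theorem 1 (Upper bound).** *Solvability of nominal C-unification problems has certificates of*

$$\ell(c)=c(c+1)/2+c\lceil\log_2(c+1)\rceil$$

*bits, which can be verified in time $2^cn^{O(1)}$. In particular, it is decidable in time $2^{c^2/2+O(c\log c)}n^{O(1)}$.*

*Proof.* *Termination.* Each merge deletes a variable, so a run has at most $n$ merges. A descent moves from parents to children in an acyclic state, so it meets each definition at most once.

No definition is ever created, and a twin definition never becomes split. Suppose that a descent ends at a split definition with children $Y\ne Z$. It adds an equation between suspensions of $Y$ and $Z$, so the next execution of Step 1 identifies these variables. After that, the definition has either been deleted or become twin. Therefore the number of split definitions strictly decreases from one execution of Step 2 to the next. A run thus has polynomially many steps, and by Lemma 2 it takes time $2^cn^{O(1)}$.

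*Soundness.* On acceptance, $\sigma_0$ solves the current state. A descent only adds equations. A solution $\sigma$ of the state after a merge extends to the state before it by $X\sigma=\tau\cdot Y\sigma$. Indeed, if $X$ was defined, the added alternative gives $d_X\sigma\approx\tau\cdot d_Y\sigma\approx X\sigma$. Hence the initial state is solvable.

*Completeness.* Given a solution $\sigma$, always choose an alternative that $\sigma$ satisfies. Then $\sigma$ solves each state and each equation $e$ of the run, so such a choice remains possible. No state is cyclic, and by Lemma 2(1) no freshness test rejects. The run terminates, so it accepts.

*Certificates.* We encode the choices of an accepting run in the order in which they are needed. A merge with two alternatives deletes a commutative definition, so all merges together need at most $c$ bits.

Consider a descent that starts with $s$ split definitions, and hence at most $c-s$ twin ones. It is determined by the number of split definitions it passes before taking a crossed alternative at one, together with one bit for each twin definition it meets. This takes at most $\lceil\log_2(c+1)\rceil+c-s$ bits. Different descents of the run have different values $s\in\{1,\dots,c\}$. The total is at most

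$$c+\sum_{s=1}^{c}\bigl(\lceil\log_2(c+1)\rceil+c-s\bigr)=\ell(c).$$

The verifier replays the run, and the decision procedure tries all certificates. ∎

## 4 Lower bounds from fixpoint equations

The hard problems have two parts. One part contains the commutative symbols and forces every solution to select some vectors over $\mathbb F_2$. The other has no commutative symbols and evaluates a circuit on those vectors.

### 4.1 Subspaces that fix a term

Let $V=\mathbb F_2^d$, with unit vectors $e_1,\dots,e_d$, and let $\Phi\subseteq V$ contain the unit vectors. Take distinct atoms $a_{u,0},a_{u,1}$ for $u\in\Phi$. For $v\in V$, define the permutation $\pi_v$ by

$$\pi_v(a_{u,b})=a_{u,\;b+u^\top v},$$

with all other atoms fixed. Then $\pi_v\circ\pi_w=\pi_{v+w}$.

We say that $v$ *fixes* a ground term $t$ if $\pi_v\cdot t\approx t$. These vectors form a subspace $Stab(t)$, and a subspace fixes $t$ if it is contained in $Stab(t)$. The tuple

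$$t_0=\langle a_{e_1,0},\dots,a_{e_d,0}\rangle$$

has $Stab(t_0)=0$.

**Lemma 3 (Halving).** *Let $K$ be a subspace of $V$, and let $s,t$ be ground terms.*

1. *If $K$ fixes $s*t$, then $K'=K\cap Stab(s)$ has codimension at most one in $K$, and $\pi_v\cdot s\approx t$ for all $v\in K\setminus K'$.*
2. *If $K$ fixes $s$ and $v\in V$, then $K+span(v)$ fixes $s*(\pi_v\cdot s)$.*

*Proof.* 1. By Lemma 1, for $v\in K$ the term $\pi_v\cdot s$ is equivalent to $s$ or to $t$. So the orbit of the class of $s$ has at most two elements, and its stabiliser has index at most two.

2\. The permutations commute, so $K$ fixes both arguments. Since $\pi_v\circ\pi_v=\mathrm{id}$, the permutation $\pi_v$ exchanges them. ∎

Write $comb_r(t)=(\cdots(t*Y_1)*\cdots)*Y_r$, where the $Y_i$ are new variables at each use. Applying Lemma 3 $r$ times gives the following, for ground $\sigma$.

- **(A)** If $K$ fixes $comb_r(t)\sigma$, then $\dim(K\cap Stab(t\sigma))\ge\dim K-r$.
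- **(B)** If $K'$ has codimension $r$ in $K$ and fixes $t\sigma$, then $\sigma$ extends to the $Y_i$ so that $K$ fixes $comb_r(t)\sigma$.

*Example 2.* Let $d=c$, and consider the problem

$$\{X\approx_?comb_c(t_0)\}\cup\{\pi_{e_i}.X\approx_?X\mid 1\le i\le c\}.$$

By Lemma 3(2), every complete flag $0=K_0\subset K_1\subset\dots\subset K_c=V$ gives a solution in which $K_j$ fixes the instance of the subterm $comb_j(t_0)$. By (A), $K_j$ is the whole stabiliser of that instance. So different flags give inequivalent solutions. There are $\prod_{j=1}^c(2^j-1)\ge2^{c(c-1)/2}$ flags, although the symbols of the problem can be oriented in only $2^c$ ways.

Having many solutions does not make a problem hard to decide. We must also be able to test an arbitrary property of the flag without further commutative symbols.

### 4.2 Evaluating circuits without commutative symbols

**Definition 4 (Program).** A *program* is a sequence of gates, one of which is the output $o$. Each gate is one of the inputs $\xi_1,\dots,\xi_r$, a constant permutation, or a composite $h\circ k$ of earlier gates.

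An *interpretation* gives each input $g$ a permutation $\gamma_g$ and a set $D_g$ of atoms. It extends to the other gates as follows. For a constant $g=\pi$, we have $\gamma_g=\pi$, and $D_g$ is the set of all atoms. For $g=h\circ k$,

$$\gamma_g=\gamma_h\circ\gamma_k,\qquad D_g=\{a\in D_k\mid\gamma_k(a)\in D_h\}.$$

Thus $D_g$ consists of the atoms on which $g$ can be evaluated while each input is applied only to atoms in its own set.

Fix two distinct atoms $p,q$ that are not among the $a_{u,b}$. Given a program, take variables $U_g,W_g$ for every gate and $Z_g$ for every composite gate. Attach to each gate a list of pairs, called its *ports*:

- the output has the port $(p,q)$;
- each composite $g=h\circ k$ contributes the port $(U_g,Z_g)$ to $k$ and the port $(Z_g,W_g)$ to $h$.

The *equations of the program* are, for every gate $g$ with ports $(s_1,s'_1),\dots,(s_l,s'_l)$,

$$U_g\approx_?\langle s_1,\dots,s_l\rangle,\qquad W_g\approx_?\langle s'_1,\dots,s'_l\rangle,$$

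together with $\pi.U_g\approx_?W_g$ for every constant gate $g=\pi$. Their size is linear in that of the program.

**Lemma 4 (Programs as equations).** *Fix an interpretation. Call a solution $\sigma$ of these equations* compatible *if $\gamma_g\cdot U_g\sigma\approx W_g\sigma$ for every input $g$.*

1. *If there is a compatible solution, then $\gamma_o(p)=q$.*
2. *If $p\in D_o$ and $\gamma_o(p)=q$, then there is a compatible solution in which, for every gate $g$, all atoms of $U_g\sigma$ lie in $D_g$.*

*Proof.* 1. We show that $\gamma_g\cdot U_g\sigma\approx W_g\sigma$ for all gates, from first to last. It holds for inputs and constants. For $g=h\circ k$, apply the induction hypothesis for $k$ and for $h$ to the ports contributed by $g$. This gives $\gamma_k\cdot U_g\sigma\approx Z_g\sigma$ and $\gamma_h\cdot Z_g\sigma\approx W_g\sigma$, as required. The port $(p,q)$ of the output now gives $\gamma_o(p)=q$.

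2\. Treat the gates from last to first. The first components of the ports of $g$ are $p$ or variables of later gates, so they already have values. Let $U_g\sigma$ be the tuple of these values, and let $W_g\sigma=\gamma_g\cdot U_g\sigma$. If $g=h\circ k$, also let $Z_g\sigma=\gamma_k\cdot U_g\sigma$.

Then $\gamma_h\cdot Z_g\sigma=W_g\sigma$ for every composite $g=h\circ k$. Together with $\gamma_o(p)=q$, this shows that the permutation of each gate maps the first component of each of its ports to the second. So all the equations hold, and $\sigma$ is compatible.

The claim about atoms follows by induction in the same order. We have $p\in D_o$. If $g=h\circ k$ and the atoms of $U_g\sigma$ lie in $D_g$, then they lie in $D_k$, and the atoms of $Z_g\sigma$ lie in $\gamma_k(D_g)\subseteq D_h$. ∎

**Definition 5 (Query circuit).** A *query circuit* is evaluated on vectors $v_1,\dots,v_r\in V$. It is built from the constant $1$, negation, conjunction and unary *query gates*

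$$ask_{j,u}(b)=b\wedge(u^\top v_j)\qquad(1\le j\le r,\ u\in\Phi).$$

Given subspaces $L_1,\dots,L_r$, the evaluation is *legal* if $u$ is orthogonal to $L_j$ whenever a gate $ask_{j,u}$ receives the argument $1$.

Legality will allow us to place the terms that read $v_j$ at a position that $L_j$ has to fix.

**Lemma 5 (Query circuits as equations).** *From a query circuit $Q$ one can compute in polynomial time a set $P_Q$ of equations, of size $O(|Q|+r)$ and without function symbols or abstractions. It has distinguished variables $U_j,W_j$ for $1\le j\le r$. Whenever the evaluation on $v_1,\dots,v_r$ is legal for $L_1,\dots,L_r$, the following hold.*

1. *If $P_Q$ has a solution $\sigma$ with $\pi_{v_j}\cdot U_j\sigma\approx W_j\sigma$ for all $j$, then $Q$ outputs $1$.*
2. *If $Q$ outputs $1$, then $P_Q$ has such a solution in which $L_j$ fixes $U_j\sigma$ for all $j$.*

*Proof.* We build a program that depends only on $Q$. Interpret $\xi_j$ by the permutation $\pi_{v_j}$ and the set of atoms fixed by $L_j$. This set contains every atom except the $a_{u,b}$ with $u$ not orthogonal to $L_j$.

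Let $S$ be a finite set of atoms. A gate $g$ *acts as $\tau$ outside $S$* if $dom(\tau)\cap S=\emptyset$ and every atom $a\notin S$ satisfies $a\in D_g$ and $\gamma_g(a)=\tau(a)$. If two gates act as $\tau$ and $\tau'$ outside $S$, then their composite acts as $\tau\circ\tau'$ outside $S$. A gate *represents* the bit $b$ if it acts as $(p\,q)^b$ outside $S$. This property persists when atoms other than $p,q$ are added to $S$.

Start with $S=\{a_{u,b}\mid u\in\Phi,\ b\in\mathbb F_2\}$. We represent the values of the gates of $Q$ one after another, enlarging $S$ as we go. The constant $(p\,q)$ represents $1$, and composing with it gives negation.

If $g$ represents $b$ and $x,y\notin S$ are distinct, we can also obtain a gate that acts as $(x\,y)^b$ outside $S$. To do so, conjugate $g$ by a permutation of $\{p,q,x,y\}$ that sends $p$ to $x$ and $q$ to $y$.

Now consider a conjunction $b\wedge b'$ of represented bits, or a query $ask_{j,u}(b)$ on a represented bit. In the second case put $b'=u^\top v_j$. Take two atoms $p',q'\notin S\cup\{p,q\}$. We first construct a gate $R$ such that:

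- $R$ acts as the identity outside $S\cup\{p',q'\}$;
- if $b=1$, then $R$ acts as $(p'\,q')^{b'}$ outside $S$.

For a conjunction, take a conjugate of the gate representing $b'$. For a query, take

$$R=\theta\circ\xi_j\circ\theta,\qquad\theta=(p'\,a_{u,0})(q'\,a_{u,1}).$$

The atoms outside $S\cup\{p',q'\}$ are fixed by $\theta$ and by all of $V$, which gives the first property. If $b=1$, legality puts $a_{u,0}$ and $a_{u,1}$ in $D_{\xi_j}$. The permutation $\pi_{v_j}$ exchanges them exactly when $b'=1$, which gives the second property.

From two conjugates of the gate representing $b$, form a gate $T$ that acts as $((p\,p')(q\,q'))^b$ outside $S$. If $b=1$, then $T\circ R\circ T$ acts as $(p\,q)^{b'}$ outside $S$. If $b=0$, it acts as the identity outside $S\cup\{p',q'\}$. So, once $p',q'$ are added to $S$, this gate represents $b\wedge b'$.

Each gate of $Q$ costs a bounded number of program gates and swappings. Let $o$ be the gate representing the output of $Q$. Then $p\in D_o$, and $\gamma_o(p)=q$ iff $Q$ outputs $1$. Let $P_Q$ be the equations of the program, with $U_j=U_{\xi_j}$ and $W_j=W_{\xi_j}$. Both claims now follow from Lemma 4. ∎

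### 4.3 The reductions

The first reduction adds to each commutative symbol of Example 2 a pair of variables through which one vector of the flag is read.

**Theorem 2 (Reduction through flags).** *Let $c\ge2$, and let $C$ be a Boolean circuit with $c(c-1)/2$ inputs. In time polynomial in $2^c+|C|$ one can construct a problem that is solvable iff $C$ is satisfiable. It has exactly $c$ occurrences of one commutative symbol, and its size is at least $2^c$ and at most $O(c2^c+|C|)$.*

*Proof.* Let $d=c$ and $\Phi=V$. Name the inputs of $C$ as $x_{ij}$, for $1\le j<i\le c$. The query circuit $Q$ first computes, for all $u\in V$ and $1\le j\le c$,

$$z_{0,u}=1,\qquad z_{j,u}=z_{j-1,u}\wedge\neg\,ask_{j,u}(z_{j-1,u}).$$

By induction, $z_{j,u}=1$ iff $u$ is orthogonal to $v_1,\dots,v_j$. Hence the evaluation on any $v_1,\dots,v_c$ is legal for $L_j=span(v_1,\dots,v_{j-1})$. Then $Q$ evaluates $C$ on the inputs

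$$x_{ij}=\bigvee\{z_{j,u}\mid u\in e_i+e_j+span(e_1,\dots,e_{j-1})\}.\tag{1}$$

It has size $O(c2^c+|C|)$. With new variables $Y_j$ and $X$, put

$$t_j=\langle t_{j-1},U_j\rangle*\langle Y_j,W_j\rangle\qquad(1\le j\le c).$$

The problem is

$$P_Q\ \cup\ \{X\approx_?t_c\}\ \cup\ \{\pi_{e_i}.X\approx_?X\mid 1\le i\le c\}.$$

Each $\pi_{e_i}$ consists of $2^{c-1}$ swappings, so the size is as stated. The only commutative symbols are the $c$ occurrences in $t_c$.

*Suppose that $\sigma$ is a solution.* Define

$$K_c=V,\qquad K_{j-1}=K_j\cap Stab(\langle t_{j-1},U_j\rangle\sigma).$$

The fixpoint equations show that $K_c$ fixes $t_c\sigma$. For $j<c$, the space $K_j$ fixes $t_j\sigma$ by its definition. In particular, $K_0=0$.

By Lemma 3(1), each $K_{j-1}$ has codimension at most one in $K_j$. Since $\dim V=c$, all these codimensions equal one. Choose $v_j\in K_j\setminus K_{j-1}$. The same lemma gives $\pi_{v_j}\cdot U_j\sigma\approx W_j\sigma$. By Lemma 5(1), $Q$ outputs $1$, so the values (1) satisfy $C$.

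*Suppose that the assignment $(b_{ij})$ satisfies $C$.* Put $v_j=e_j+\sum_{i>j}b_{ij}e_i$. These vectors form a basis of $V$. We check that (1) gives $x_{ij}=b_{ij}$.

Let $u=e_i+e_j+\sum_{l<j}y_le_l$. Then $u^\top v_j=1+b_{ij}$. So if $b_{ij}=0$, every disjunct in (1) is $0$. For $l<j$, the value $u^\top v_l$ is $y_l$ plus a quantity that depends only on $y_{l+1},\dots,y_{j-1}$. We can therefore choose $y_{j-1},\dots,y_1$ in turn so that $u$ is orthogonal to $v_1,\dots,v_{j-1}$. If $b_{ij}=1$, this choice gives $z_{j,u}=1$.

Thus $Q$ outputs $1$. Take the solution $\sigma$ of $P_Q$ given by Lemma 5(2). Extend it successively by $Y_j\sigma=\pi_{v_j}\cdot t_{j-1}\sigma$, and finally by $X\sigma=t_c\sigma$. With $s_j=\langle t_{j-1},U_j\rangle\sigma$, we have

$$t_j\sigma\approx s_j*(\pi_{v_j}\cdot s_j).$$

We show by induction that $span(v_1,\dots,v_j)$ fixes $t_j\sigma$; the case $j=0$ is trivial. The space $L_j$ fixes $t_{j-1}\sigma$ by the induction hypothesis, and it fixes $U_j\sigma$ by the choice of $\sigma$. So it fixes $s_j$, and Lemma 3(2) completes the step. For $j=c$ we find that $V$ fixes $X\sigma$, so $\sigma$ is a solution. ∎

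This construction uses exponentially many atoms. The next one shows that the quadratic gain does not depend on that, although it loses a constant factor. It selects a subspace of dimension $m$ and folds a basis of it, halving the dimension at each stage, into a single vector that carries $m^2$ free bits.

**Theorem 3 (Reduction of linear size).** *From a Boolean circuit $C$ with $k\ge1$ inputs one can construct, in polynomial time, a problem that is solvable iff $C$ is satisfiable. It has fewer than $8\sqrt k$ occurrences of one commutative symbol, and its size is at least $k$ and at most $O(|C|)$.*

*Proof.* Let $m=2^h$ be the least power of two with $m^2\ge k$. Let $d=2m^2$, and let $\Phi$ consist of the unit vectors. View a vector of $V$ as $m$ consecutive *blocks* of length $2m$.

For $0\le i\le h$, let $V_i$ be the space of vectors that vanish outside the first $m/2^i$ blocks. For $i\ge1$, let $\eta_i$ be the coordinate permutation that exchanges these blocks, in order, with the next $m/2^i$ blocks. Then

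$$V_{i-1}=V_i\oplus\eta_iV_i.$$

Define the permutation $\rho_i$ of atoms by $\rho_i(a_{u,b})=a_{\eta_iu,b}$. It is an involution, and $\rho_i\circ\pi_v\circ\rho_i=\pi_{\eta_iv}$. So $v$ fixes $\rho_i\cdot t$ iff $\eta_iv$ fixes $t$.

Assign to the inputs of $C$ distinct coordinates in the second halves of the blocks; there are $m^2$ such coordinates. Obtain $Q$ from $C$ by replacing each input by $ask_{1,e}(1)$, where $e$ is the unit vector of its coordinate. The evaluation on any $v_1$ is legal for $L_1=0$. The problem consists of $P_Q$ and the equations

$$\begin{array}{ll}
X_0\approx_?\langle t_0,U_1\rangle*\langle Y,W_1\rangle, &\\[2pt]
X'_i\approx_?comb_{3\cdot2^{i-1}}(X_{i-1}),\quad X_i\approx_?\langle X'_i,\ \rho_i.X'_i\rangle & (1\le i\le h),\\[2pt]
X\approx_?comb_m(X_h),\quad \pi_{e_l}.X\approx_?X & (1\le l\le 2m).
\end{array}$$

It has $1+3(m-1)+m=4m-2<8\sqrt k$ commutative symbols. The tuple $t_0$ has $2m^2$ entries, and $\rho_i$ has $4m^2/2^i$ swappings. So the size is as stated.

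*Suppose that $\sigma$ is a solution.* Put $K_i=V_i\cap Stab(X_i\sigma)$. We show that $\dim K_i\ge2^i$ by downward induction. The space $V_h$ has dimension $2m$ and fixes $X\sigma$, so (A) gives $\dim K_h\ge m$.

For the step, both $K_i$ and $\eta_iK_i$ fix $X'_i\sigma$. Their sum is direct and lies in $V_{i-1}$. Hence (A) gives

$$\dim K_{i-1}\ge2^{i+1}-3\cdot2^{i-1}=2^{i-1}.$$

So some $v_1\ne0$ fixes $X_0\sigma$. It does not fix $t_0$, and therefore Lemma 3(1) gives $\pi_{v_1}\cdot U_1\sigma\approx W_1\sigma$. By Lemma 5(1), $C$ is satisfiable.

*Suppose that $C$ is satisfiable.* Choose $v_1$ so that the second halves of its blocks carry a satisfying assignment, and the first half of its $l$-th block is the $l$-th unit vector of $\mathbb F_2^m$.

For $0\le i\le h$, cut $v_1$ into $2^i$ consecutive pieces of equal length. Append zeros to each piece to obtain a vector of $V_i$, and let $M_i$ be the span of these vectors. They begin with distinct unit vectors of $\mathbb F_2^m$, so $\dim M_i=2^i$. Each piece at level $i-1$ is the concatenation of two pieces at level $i$. Consequently:

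- $M_0=span(v_1)$;
- $M_{i-1}$ is a subspace of $M_i\oplus\eta_iM_i$ of codimension $3\cdot2^{i-1}$;
- $M_h$ has codimension $m$ in $V_h$.

Take $\sigma$ from Lemma 5(2), and put $Y\sigma=\pi_{v_1}\cdot t_0$. Each of $X_i$, $X'_i$ and $X$ will receive the value of the right-hand side of its defining equation.

By Lemma 3(2), $M_0$ fixes $X_0\sigma$. If $M_{i-1}$ fixes $X_{i-1}\sigma$, then (B) lets us instantiate the next comb so that $M_i\oplus\eta_iM_i$ fixes $X'_i\sigma$. It follows that $M_i$ fixes $X_i\sigma$. A last use of (B) makes $V_h$ fix $X\sigma$, so the fixpoint equations hold. ∎

*Remark 2.* Neither reduction uses abstractions or freshness constraints. Alternatively, abstractions can replace all explicit permutations, with a linear increase in size and no change in $c$. Using new variables, isolate each permutation in an equation $\pi.X\approx_?Y$. If $dom(\pi)=\{a_1,\dots,a_l\}$, replace this equation by

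$$[a_1]\cdots[a_l]X\approx_?[\pi(a_1)]\cdots[\pi(a_l)]Y.$$

By Lemma 1, $\pi$ fixes every ground instance of the left-hand side. Applying $\pi$ to that side and cancelling the abstractions shows that the two equations have the same solutions.

### 4.4 The optimal exponent

Let $\lambda^*$ be the infimum of the $\lambda>0$ such that nominal C-unification is decidable in deterministic time $2^{\lambda c^2}n^{O(1)}$.

**Theorem 4 (Optimal exponent).** *We have $\lambda^*=\delta^*/2$. In particular, under SETH there is no algorithm with running time $2^{(1/2-\varepsilon)c^2}n^{O(1)}$ for any $\varepsilon>0$. Under ETH there is none with running time $2^{o(c^2)}n^{O(1)}$.*

*Proof.* Suppose that circuit satisfiability is decidable in time $2^{\delta k}|C|^{O(1)}$. For a given problem, the standard simulation of machines by circuits turns the verifier of Theorem 1 into a circuit with $\ell(c)$ inputs, in time $2^{O(c)}n^{O(1)}$. The problem can thus be decided in time $2^{\delta c^2/2+O(c\log c)}n^{O(1)}$. Hence $\lambda^*\le\delta^*/2$.

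Conversely, suppose that nominal C-unification is decidable in time $2^{\lambda c^2}n^{O(1)}$. Given a circuit $C$ with $k$ inputs, take the least $c\ge2$ with $c(c-1)/2\ge k$, so that $c^2=2k+O(\sqrt k)$. Add unused inputs and apply Theorem 2. This decides satisfiability in time $2^{2\lambda k+O(\sqrt k)}|C|^{O(1)}$. Hence $\delta^*\le2\lambda^*$.

The last two claims follow from Section 2.1. ∎

**Corollary 1 (Few commutative symbols).**

1. *Nominal C-unification restricted to $c\le\log_2n$ is complete for $\beta_2\mathrm P$ under polynomial-time many-one reductions.*
2. *The restriction to $c=O(\sqrt{\log n})$ is decidable in polynomial time. Under ETH, the restriction to $c\le g(n)$ is not, whenever $g(n)/\sqrt{\log n}\to\infty$.*
3. *Under ETH, the restriction to $c<8\sqrt n$ is not decidable in time $2^{o(n)}$.*

*Proof.* 1. Membership follows from Theorem 1. An instance of length $N$ of a language in $\beta_2\mathrm P$ translates into a circuit of size $N^{O(1)}$ with $O(\log^2N)$ inputs. Apply Theorem 2 with $c=O(\log N)$. This takes polynomial time and gives a problem with $n\ge2^c$.

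2\. The first claim follows from Theorem 1. Suppose that the restriction to $c\le g(n)$ is decidable in time $O(n^\kappa)$, and fix $\varepsilon>0$. Pad an arbitrary problem with a trivial equation until its size $n'$ is at least $2^{\varepsilon c^2}$ and exceeds a sufficiently large constant. Then $c\le\sqrt{(\log_2n')/\varepsilon}\le g(n')$, so the problem is decided in time $2^{\kappa\varepsilon c^2}n^{O(1)}$. As $\varepsilon$ was arbitrary, $\lambda^*=0$. By Theorem 4, this contradicts ETH.

3\. Theorem 3 turns a 3-CNF formula with $m$ clauses and $k\le3m$ variables into a problem with $k\le n=O(m)$ and $c<8\sqrt k$. An algorithm with running time $2^{o(n)}$ would decide the formula in time $2^{o(m)}$. ∎

By Remark 1, the first-order counterpart of part 1 is decidable in polynomial time, and that of part 3 in time $2^{O(\sqrt n)}$.

## 5 Conclusions and future work

Permutations raise the nondeterminism provided by $c$ commutative symbols from at most $c$ bits to $(1/2+o(1))c^2$ bits. Under fixpoint equations, one symbol can select any hyperplane of a space of symmetries, and ordinary nominal equations can compute with the result. Under SETH, no change of strategy or of representation can lower the coefficient $1/2$.

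Two questions remain. Theorem 2 uses exponentially many atoms, and for problems of size polynomial in $c$ our bounds determine the exponent only up to a constant factor, under ETH. We also do not know whether the term $O(c\log c)$ in Theorem 1 can be reduced to $O(c)$.
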